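# Variance Stabilization after Adaptive Experiments Is Possible Exactly in Kernel Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar effect estimated from bandit data can be made asymptotically normal by dividing each score by its conditional standard deviation. It has been open whether a distributional effect, whose covariance is a compact operator that changes shape with the policy, can be stabilized in the same way. We show that the answer depends on the norm. In a reproducing kernel Hilbert space, operator weights generated by a Riccati recursion give a Gaussian limit for the full effect and confidence regions with asymptotically exact coverage. The policy may be arbitrary, subject to an exploration floor that decays more slowly than $T^{-1/2}$. No conditional covariance is estimated, and with a fixed floor no efficiency is lost when the policy settles. Conversely, a separable Banach space admits such a stabilization only if it is isomorphic to a Hilbert space. For distribution functions, stabilization is possible in the Cramér distance and impossible in the Kolmogorov and Wasserstein distances.

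## 1 INTRODUCTION

In an adaptive experiment, the variance of each observation's contribution depends on earlier outcomes. Averages that would be normal under a fixed design can then have non-normal limits (Bibaut and Kallus, 2025). The standard remedy is *variance stabilization*: each score is multiplied by a weight computed from the past, chosen to make the quadratic variation asymptotically deterministic (Hadad et al., 2021; Bibaut et al., 2021).

Zenati, Bozkurt and Gretton (2026) posed this problem for kernel treatment effects, where the target is a difference of two distributions embedded in a reproducing kernel Hilbert space (RKHS). They observed two obstacles. Normalizing by the trace fixes the size of the covariance operator but not its shape. Moreover, a compact covariance in infinite dimensions has no bounded inverse square root. They therefore tested along one direction learned from half of the data, and their Appendix C leaves open whether the RKHS-valued effect itself can be stabilized. Without such a result, their method can detect an effect but gives no confidence region for it.

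We settle this question and determine the norms in which the answer is positive. Our contributions are: *i)* a recursion for operator weights that yields a Gaussian limit for the whole effect under arbitrary policies with an exploration floor; *ii)* confidence regions with asymptotically exact coverage and a dimension-free bound on their diameter; *iii)* a proof that the weights cost no efficiency when the policy settles, even to a random limit; and *iv)* a converse, showing that these properties characterize Hilbert spaces and fail for the Kolmogorov and Wasserstein distances.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the estimator and its limit law, Section 5 its efficiency, and Section 6 the converse. Section 7 discusses limitations. Proofs are in the appendices.

## 2 RELATED WORKS

Muandet et al. (2021) introduced mean embeddings of interventional distributions. For independent data, Martinez Taboada et al. (2023) gave a doubly robust test, and Luedtke and Chung (2024) gave efficient estimators and confidence sets. The closest work is Zenati et al. (2026). Its projected test requires an entropy bound on the policy class, a polynomial nuisance rate, and a floor $t^{-\alpha}$ with $\alpha$ below a threshold smaller than $1/3$.

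Existing stabilizing weights are scalar or finite-dimensional. Hadad et al. (2021) allocate a variance budget. Bibaut et al. (2021) and Leiner et al. (2026) estimate conditional variances under entropy conditions, the latter with importance weights $O(T^{1/8})$. Leiner et al. (2025) use inverse square roots of estimated covariance matrices, and Deshpande et al. (2018) build matrix weights recursively for linear models. Shen et al. (2026) avoid weights for scalar targets by assuming a stable design.

Our recursion is the covariance update of the Kalman (1960) filter, and it resembles the online whitening of Cardoso and Laheld (1996). Controlling a time average through a telescoping update is also the mechanism of adaptive conformal inference (Gibbs and Candès, 2021). The equilibrium weight solves an operator equation of Pedersen and Takesaki (1972), and it is the optimal transport map between Gaussian measures (Masarotto et al., 2019). The converse rests on the complemented subspace theorem of Lindenstrauss and Tzafriri (1971). It uses trace duality as in Johnson et al. (1979), and separates spectra by a polynomial in the manner of Hoffman and Wermer (1962).

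## 3 PROBLEM STATEMENT

### 3.1 Adaptive setting and target

In round $t\le T$, a context $X_t\sim P_X$ is drawn independently of the history $\mathcal F_{t-1}$. An action $A_t$ is drawn from an $\mathcal F_{t-1}$-measurable policy $\pi_t(\cdot\mid X_t)$, and its propensity is recorded. The outcome $Y_t$ is then drawn from a fixed law $P_{Y\mid X,A}$. The policies may depend on $T$. We write $(X,Y(b))$ for a context and an outcome generated under action $b$.

Let $k$ be a measurable kernel with $k(y,y)\le\kappa$, separable RKHS $\mathcal H$, and feature map $\phi$. Let $\mu_b(x)$ and $V_b(x)$ be the mean and covariance operator of $\phi(Y(b))$ given $X=x$. For two actions $a\ne a'$, put $\Delta\mu=\mu_a-\mu_{a'}$. The target is
$$\Psi=\mathbb E\,\Delta\mu(X)\in\mathcal H ,$$
whose norm is the kernel treatment effect. Given a nuisance estimate $\hat\mu$ computed from the past, the doubly robust score is
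$$D_t=\frac{\mathbb 1\{A_t=a\}-\mathbb 1\{A_t=a'\}}{\pi_t(A_t\mid X_t)}\big(\phi(Y_t)-\hat\mu_{A_t}(X_t)\big)+\Delta\hat\mu(X_t).$$
It satisfies $\mathbb E[D_t\mid\mathcal F_{t-1}]=\Psi$. When $\hat\mu=\mu$, its conditional covariance is $\Sigma(\pi_t)$, where
$$\Sigma(\pi)=\mathbb E\Big[\frac{V_a(X)}{\pi(a\mid X)}+\frac{V_{a'}(X)}{\pi(a'\mid X)}\Big]+\operatorname{Cov}\Delta\mu(X).$$
Let $\Sigma_0$ be the same expression with both denominators replaced by one. For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms, and $\preceq$ is the order of quadratic forms. We write $u^{\otimes2}=u\otimes u$.

### 3.2 What replaces the inverse standard deviation

An infinite-dimensional score cannot be whitened. It can, however, be mapped to any comparable covariance by a well-conditioned positive operator.

**Lemma 3.1** (after Pedersen and Takesaki, 1972). *Let $C$ and $\Sigma$ be positive trace-class operators with $l^2\Sigma\preceq C\preceq u^2\Sigma$, where $0<l\le u$. There is a self-adjoint $\Omega$ with $lI\preceq\Omega\preceq uI$ and $\Omega\Sigma\Omega=C$.*

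Positivity matters because averages of such operators remain invertible. Applying the lemma round by round would require the covariance under each new policy. We instead steer the *average* covariance of the weighted scores to $C$ by feedback.

## 4 STABILIZED ESTIMATOR AND GAUSSIAN LIMIT

### 4.1 Assumptions

**Assumption 4.1** (Exploration floor). There are a known deterministic $\varepsilon>0$, possibly depending on $T$, and known predictable numbers $\varepsilon_t\ge\varepsilon$, such that $\pi_t(b\mid x)\ge\varepsilon_t$ for $b\in\{a,a'\}$ and all $x$. Moreover, $\varepsilon\sqrt T\to\infty$.

This covers every floor of order $t^{-\alpha}$ with $\alpha<1/2$. Choose a pilot length $m$ and a gain $\omega$ with
$$m/T\to0,\qquad\omega\to\infty,\qquad \omega/(\varepsilon\sqrt m)\to0. \tag{1}$$
One choice is $m=\lceil\sqrt T/\varepsilon\rceil$ and $\omega=\log(\varepsilon\sqrt T)$.

**Assumption 4.2** (Nuisance). The estimate $\hat\mu$ is computed from the first $m$ rounds and is bounded in norm by a constant $B_\mu$. It converges in probability, in $L_2(P_X)$, to a deterministic $\mu^\infty$.

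No rate is required, and $\mu^\infty$ may be misspecified. For a nuisance $g$ and a center $\psi$, define
$$C(g,\psi)=2\sum_{b\in\{a,a'\}}\mathbb E\big(\phi(Y(b))-g_b(X)\big)^{\otimes2}+\mathbb E\big(\Delta g(X)-\psi\big)^{\otimes2}.$$
Our target covariance is $C=C(\mu^\infty,\Psi)$. If $\mu^\infty=\mu$, this is the efficient covariance in a balanced randomized trial.

**Assumption 4.3** (Nondegeneracy). $C\neq0$ and $\ker\Sigma_0\subseteq\ker C$.

The inclusion is automatic if $\mu^\infty=\mu$. It also holds for any nuisance when $k$ is Gaussian and $Y\in\mathbb R^d$ has a conditional density. Indeed, a function in $\ker\Sigma_0$ is then constant on a set of positive measure, analytic, and vanishing at infinity, hence zero.

### 4.2 Procedure

1. From rounds $1,\dots,m$, fit $\hat\mu$. Also average the scores of these rounds with the nuisance set to zero, and project the average onto the ball of radius $2\sqrt\kappa$. Call the result $\hat\Psi_0$.

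2. From the next $m$ rounds, compute
$$\hat C=\frac1m\sum_{t=m+1}^{2m}\Big[\frac{2\cdot\mathbb 1\{A_t\in\{a,a'\}\}}{\pi_t(A_t\mid X_t)}\big(\phi(Y_t)-\hat\mu_{A_t}(X_t)\big)^{\otimes2}+\big(\Delta\hat\mu(X_t)-\hat\Psi_0\big)^{\otimes2}\Big].$$

3. Relabel the remaining $n=T-2m$ rounds as $1,\dots,n$, and write $\operatorname{avg}=\frac1n\sum_{t=1}^n$. Put $\eta=\omega/n$, $h_t=\sqrt{\varepsilon_t/\varepsilon}$ and $z_t=h_t(D_t-\hat\Psi_0)$. Starting from $W_1=\sqrt\varepsilon\,I$, iterate
$$W_{t+1}=W_t-\eta\,\frac{(W_tz_t)^{\otimes2}}{1+\eta\langle z_t,W_tz_t\rangle}+\eta\hat C=\big(W_t^{-1}+\eta z_t^{\otimes2}\big)^{-1}+\eta\hat C. \tag{2}$$

4. Return $\bar W=\operatorname{avg}h_tW_t$ and $\hat\Psi=\bar W^{-1}\operatorname{avg}h_tW_tD_t$.

Each $W_t$ is predictable, positive and invertible. If $\hat\mu$ takes values in the span of the observed features, as kernel ridge regression does, then (2) is a matrix recursion costing $O(T^2)$ per round.

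Summing (2) gives, on every trajectory,
$$\operatorname{avg}\frac{(W_tz_t)^{\otimes2}}{1+\eta\langle z_t,W_tz_t\rangle}=\hat C+\frac{W_1-W_{n+1}}{\omega}. \tag{3}$$
The policy enters the right side only through a boundary term. The proof shows that this term vanishes and that the weights do not collapse in any direction.

### 4.3 Asymptotic normality of the full effect

Fix $\gamma\in(0,1)$. Let $\hat q$ be the $(1-\gamma)$-quantile of the norm of $\mathcal N(0,\hat C)$, and set
$$\mathcal R=\{\psi\in\mathcal H:\sqrt n\,\|\bar W(\hat\Psi-\psi)\|\le\hat q\}.$$

**Theorem 4.4** (RKHS-valued stabilization). *Under Assumptions 4.1–4.3 and (1), for every sequence of adaptive designs,*
$$\sqrt n\,\bar W(\hat\Psi-\Psi)\Rightarrow\mathcal N(0,C)\ \text{ in }\mathcal H,\qquad \|\bar W^{-1}\|\le\frac{1+o_p(1)}{\operatorname{avg}\sqrt{\varepsilon_t}}.$$
*Moreover, $\hat q=O_p(1)$ and $\mathbb P(\Psi\in\mathcal R)\to1-\gamma$.*

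The proof is in Appendix B. For $\varepsilon_t\asymp t^{-\alpha}$, the diameter of $\mathcal R$ is $O_p(T^{-(1-\alpha)/2})$. This is the order of the error of a sample mean of $T^{1-\alpha}$ observations, the number that an arm held at the floor receives.

Rejecting when $0\notin\mathcal R$ gives a consistent test of $\Psi=0$ with asymptotic size $\gamma$. The region also gives an interval for $\|\Psi\|$ and the band $\hat\Psi(y)\pm\hat q\,\|\bar W^{-1}\phi(y)\|/\sqrt n$, simultaneous over $y$, which shows where the two distributions differ.

## 5 PRECISION AND EFFICIENCY

Theorem 4.4 leads one to report the error covariance $\hat V=\bar W^{-1}\hat C\bar W^{-1}$. An analyst who ignored adaptivity would report $\hat S=\operatorname{avg}(D_t-\hat\Psi_0)^{\otimes2}$ for the unweighted average. We compare the two.

Say that the policy *settles* if there is a possibly random policy $\pi_\infty$, obeying the floor $\varepsilon$, such that for $b\in\{a,a'\}$,
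$$\operatorname{avg}\int|\pi_t(b\mid x)-\pi_\infty(b\mid x)|\,P_X(dx)\to_p0 .$$

**Theorem 5.1** (No loss). *In Theorem 4.4, let $\varepsilon_t\equiv\varepsilon$ be fixed. Suppose that $\omega^6/T\to0$ and $\omega\|\hat\mu-\mu\|^2_{L_2(P_X)}\to_p0$.*

*(i) Under every design, $\max_t\|W_t\|\le2+o_p(1)$ and*
$$(C^{1/2}\hat VC^{1/2})^{1/2}\preceq(C^{1/2}\hat SC^{1/2})^{1/2}+o_p(1)\,I .$$

*(ii) If the policy settles, then*
$$\hat\Psi=\operatorname{avg}D_t+o_p(T^{-1/2}),\qquad\|\hat V-\Sigma(\pi_\infty)\|_1\to_p0 .$$
*If $\pi_\infty$ is a fixed deterministic policy, then also $\sqrt T(\hat\Psi-\Psi)\Rightarrow\mathcal N(0,\Sigma(\pi_\infty))$.*

The proof is in Appendix C. In finite dimensions with $C$ invertible, (i) gives $\det\hat V\le\det\hat S+o_p(1)$. Thus the valid analysis reports no larger generalized variance than the naive one. The last limit in (ii) is the efficient law for independent sampling from $\pi_\infty$.

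## 6 ONLY HILBERT NORMS CAN BE STABILIZED

Now let $\phi$ be a bounded feature map into a real Banach space $E$. For outcomes in $[0,1]$ and $\phi(y)=\mathbb 1_{[y,1)}$, the effect $\Psi$ is a difference of distribution functions. The choices $E=L_\infty$, $L_1$ and $L_2$ give the Kolmogorov, 1-Wasserstein and Cramér distances. The last is a kernel distance, with $k(y,y')=1-\max(y,y')$, so Sections 4 and 5 apply to it.

To isolate the role of adaptivity, call an experiment *regular* if it has a fixed floor, its scores use the true nuisance, and they satisfy the central limit theorem in $E$ under each fixed policy $\pi$ obeying the floor. Denote that limit by $\Gamma(\pi)$. Let $d$ be the bounded Lipschitz distance between laws, and let $W\nu$ be the image of a law $\nu$ under an operator $W$.

**Definition 6.1.** $E$ *admits stabilization* if, for every regular experiment, there are predictable bounded operators $W_t$, with average $\bar W$, and a Gaussian law $\nu$ such that:

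- (a) $T^{-1/2}\sum_{t\le T} W_t(D_t-\Psi)\Rightarrow\nu$;
- (b) $\|\bar W\|+\|\bar W^{-1}\|=O_p(1)$;
- (c) if the policy is frozen at a possibly random $\pi_\infty$ after a fixed round, then $d(\bar W^{-1}\nu,\Gamma(\pi_\infty))\to_p0$.

Condition (b) says that weighting preserves the norm up to constants. Condition (c) says that nothing is lost in an explore-then-commit design: the reported error law is that of the ordinary estimator. It is satisfied by round-by-round stabilization, in which $W_t$ is an invertible operator determined by $\pi_t$ and $W_t\Gamma(\pi_t)=\nu$.

**Theorem 6.2** (Impossibility). *Fix $p\in(0,1/2)$, and consider either of two cases:*

1. *$E$ is not isomorphic to a Hilbert space, outcomes lie in its unit ball, and $\phi$ is the identity;*
2. *outcomes lie in $[0,1]$, $\phi(y)=\mathbb 1_{[y,1)}$, and $E$ is $L_\infty$ or $L_1$.*

*There is a regular two-armed experiment, with no treatment effect, propensities in $\{p,\frac12,1-p\}$, and a policy frozen after one round, in which no random operators $\bar W$ satisfy (b) and (c). This remains true if $\nu$ is replaced by any deterministic sequence of laws.*

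**Corollary 6.3** (Characterization). *A separable real Banach space admits stabilization if and only if it is isomorphic to a Hilbert space.*

The proofs are in Appendix D. Since $p$ may be arbitrarily close to $1/2$, the obstruction is unrelated to poor overlap. It persists when the data law is known.

## 7 DISCUSSION

Variance stabilization extends from scalar effects to whole distributions in kernel norms, and Corollary 6.3 shows that this property singles out those norms.

The converse concerns linear reweighting. It does not exclude conservative Kolmogorov bands, or procedures that discard data or add noise. The positive results are asymptotic, and we have not studied them by simulation. They need recorded propensities and a nuisance fitted on the pilot. They do not cover floors of order $T^{-1/2}$ or smaller, at which a single score can have size $\sqrt T$.

# Appendix

Appendix A collects operator and martingale tools. Appendices B, C and D prove the results of Sections 4, 5 and 6. After the relabeling in Step 3, $\mathcal F_0$ is the pilot history and $\mathbb E_0$ is expectation given it. We put $K=1/\varepsilon$. Constants $c$ depend only on $\kappa$ and $B_\mu$, and in Appendix C also on $\varepsilon$.

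## A BACKGROUND

**Proof of Lemma 3.1.** Let $R=(\Sigma^{1/2}C\Sigma^{1/2})^{1/2}$. Operator monotonicity of the square root gives $l\Sigma\preceq R\preceq u\Sigma$. Hence the form $(\Sigma^{1/2}x,\Sigma^{1/2}y)\mapsto\langle x,Ry\rangle$ defines an operator $\Omega$ on the closed range of $\Sigma$, with $lI\preceq\Omega\preceq uI$. Put $\Omega=lI$ on $\ker\Sigma$. Since $R=\Sigma^{1/2}\Omega\Sigma^{1/2}$, squaring gives $\Sigma^{1/2}(\Omega\Sigma\Omega-C)\Sigma^{1/2}=0$. The middle factor is self-adjoint and vanishes on $\ker\Sigma$, so it is zero. ∎

Fix an orthonormal basis of $\mathcal H$, and let $P_J$ project onto its first $J$ vectors. Call a sequence of random positive operators $A_T$ *tight* if $\operatorname{tr}A_T=O_p(1)$ and, for every $\delta>0$,
$$\lim_{J\to\infty}\limsup_{T\to\infty}\mathbb P\big(\operatorname{tr}(P_J^\perp A_T)>\delta\big)=0.$$
By Markov's inequality, $A_T$ is tight if some conditional expectation of it is dominated by a tight sequence.

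**Lemma A.1.** *If $A_T$ and $B_T$ are tight and $\langle u,(A_T-B_T)u\rangle\to_p0$ for every $u$, then $\|A_T-B_T\|_1\to_p0$.*

*Proof.* By polarization, $\|P_J(A_T-B_T)P_J\|_1\to_p0$ for each $J$. For positive $A$, Cauchy–Schwarz gives $\|A-P_JAP_J\|_1\le2(\operatorname{tr}A\cdot\operatorname{tr}P_J^\perp A)^{1/2}$. ∎

We use the following central limit theorem (McLeish, 1974). If a real martingale difference array is bounded by constants tending to zero, and its sum of squares tends in probability to a constant $\sigma^2$, then its sum converges to $\mathcal N(0,\sigma^2)$. If all one-dimensional projections of $M_T\in\mathcal H$ converge to those of $\mathcal N(0,C)$ and $\mathbb E_0M_T^{\otimes2}$ is tight, then truncation by $P_J$ gives $M_T\Rightarrow\mathcal N(0,C)$.

**Lemma A.2** (Comparison). *Let $L>0$, and let $B,R\succeq0$ be $\mathcal F_0$-measurable operators with $G=I-\eta LB\succeq0$. Suppose that $U_1\preceq LI$ and, for $t\le n$,*
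$$U_{t+1}\preceq GU_tG+2\eta L^2B+\eta R+\Xi_t,$$
*where the $\Xi_t$ are self-adjoint martingale differences with $\mathbb E[\|\Xi_t\|_2^2\mid\mathcal F_{t-1}]\le\sigma^2$. Then $U_t\preceq LI+R_t+N_t$ for $t\le n+1$, where:*

- *$R_t\succeq0$ is $\mathcal F_0$-measurable, and $\|R_t\|_*\le\omega(\|R\|_*+\eta L^3\|B^2\|_*)$ for both the operator norm and the trace norm;*
- *$\mathbb E_0N_t=0$ and $\mathbb P(\max_t\|N_t\|_2\ge x)\le n\sigma^2/x^2$.*

*Proof.* We have $LG^2+2\eta L^2B=LI+\eta^2L^3B^2$. The inequality follows by induction, with $R_1=N_1=0$ and
$$R_{t+1}=GR_tG+\eta R+\eta^2L^3B^2,\qquad N_{t+1}=GN_tG+\Xi_t .$$
Since $\|G\|\le1$, the bound on $R_t$ holds, and $\|N_t\|_2^2+(n+1-t)\sigma^2$ is a nonnegative supermartingale. Its maximal inequality gives the last claim. ∎

## B PROOF OF THEOREM 4.4

### B.1 Pilot and moment bounds

Martingale orthogonality gives $\mathbb E\|\hat\Psi_0-\Psi\|^2\le cK/m$. Put $C_T=C(\hat\mu,\hat\Psi_0)$. Since $\|u^{\otimes2}-v^{\otimes2}\|_1\le(\|u\|+\|v\|)\|u-v\|$, we have $\|C_T-C\|_1\to_p0$.

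Each summand of $\hat C$ is positive and has conditional mean $C_T$. Its trace has conditional second moment at most $cK$. Hence
$$\|\hat C-C_T\|_2+|\operatorname{tr}\hat C-\operatorname{tr}C_T|=O_p(\sqrt{K/m}),\qquad\|\hat C-C\|_1\to_p0, \tag{4}$$
the second statement by Lemma A.1. From now on we work on the pilot event $\{\operatorname{tr}\hat C\le c\}$, whose probability tends to one, and take $T$ large.

Let $S_t=\mathbb E[z_t^{\otimes2}\mid\mathcal F_{t-1}]$. We claim that
$$\Sigma_0\preceq S_t\preceq KC_T,\qquad\|z_t\|\le cK. \tag{5}$$
The norm bound follows from $h_t/\varepsilon_t\le K$.

For the lower bound, condition on $\mathcal F_{t-1}$. The expected covariance of $D_t$ given $(X_t,A_t)$ dominates $\mathbb E[V_a+V_{a'}]$. The covariance of its mean given $(X_t,A_t)$ dominates that of its mean given $X_t$, which is $\Delta\mu(X_t)$. Thus $\operatorname{Cov}(D_t\mid\mathcal F_{t-1})\succeq\Sigma_0$, and $h_t\ge1$.

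For the upper bound, fix $f\in\mathcal H$ and write $\langle f,D_t-\hat\Psi_0\rangle=u+v$, where $u$ is the weighted residual term. Use $(u+v)^2\le(1+2\varepsilon_t)u^2+(1+\frac1{2\varepsilon_t})v^2$. The conditional expectation is at most $(1+\frac1{2\varepsilon_t})\langle f,C_Tf\rangle\le\varepsilon_t^{-1}\langle f,C_Tf\rangle$, because $\varepsilon_t\le1/2$. Multiplying by $h_t^2$ proves (5).

By (2), $W_t\preceq\sqrt\varepsilon I+\omega\hat C$. Together with (1), this gives the deterministic bounds
$$\|W_t\|\le c\omega,\qquad\eta\langle z_t,W_tz_t\rangle\le\vartheta:=c\,\omega^2K^2/n\to0. \tag{6}$$

### B.2 The weights do not collapse

For $A$ positive and invertible, $B\succeq0$ and $L>0$,
$$(A^{-1}+B)^{-1}\preceq(I-LB)A(I-LB)+L^2B. \tag{7}$$
To see this, put $y=(A^{-1}+B)^{-1}x$ and write
$$\langle x,y\rangle=\big[2\langle(I-LB)x,y\rangle-\langle y,A^{-1}y\rangle\big]+\big[2L\langle Bx,y\rangle-\langle y,By\rangle\big].$$
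Maximizing each bracket over $y$ gives (7).

Let $U_t=W_t^{-1}$, $L=\sqrt K$ and $G=I-\eta L\hat C$, which is positive for large $T$. By (2) and (7),
$$U_{t+1}\preceq G(U_t+\eta z_t^{\otimes2})G+\eta L^2\hat C .$$
By (5) and $G\hat CG\preceq\hat C$, we have $GS_tG\preceq L^2\hat C+R$, where $R=K\,G(C_T-\hat C)_+G$. So Lemma A.2 applies with $B=\hat C$ and $\Xi_t=\eta G(z_t^{\otimes2}-S_t)G$. We may take $\sigma^2=c\eta^2K^3$, since the conditional mean of $\|z_t\|^4$ is at most $cK^2\operatorname{tr}S_t$. By (4) and (1),
$$\frac{\max_t\|U_t\|}{L}\le1+O_p\Big(\frac{\omega K}{\sqrt m}\Big)+\frac{c\,\omega^2K}{n}+O_p\Big(\frac{\omega K}{\sqrt n}\Big)=1+o_p(1). \tag{8}$$
Thus $h_tW_t\succeq(1-o_p(1))\sqrt{\varepsilon_t}\,I$ uniformly in $t$. This proves the bound on $\|\bar W^{-1}\|$.

### B.3 Tightness

Let $Q=\operatorname{avg}(W_tz_t)^{\otimes2}$. By (6), $Q$ lies between the left side of (3) and $1+\vartheta$ times it. The scalar inequality $1/x\ge2/L-x/L^2$ gives
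$$W_1-W_{n+1}\preceq(U_{n+1}-LI)/K\preceq(R_{n+1}+N_{n+1})/K .$$
Taking expectations in (3),
$$\mathbb E_0Q=\mathbb E_0\operatorname{avg}W_tS_tW_t\preceq(1+\vartheta)\Big(\hat C+\frac{R_{n+1}}{K\omega}\Big). \tag{9}$$
Lemma A.2 gives $\|R_{n+1}\|_1/(K\omega)\le\|C_T-\hat C\|_1+c\eta L\to_p0$. The right side of (9) therefore converges to $C$ in trace norm, in probability. Hence $\mathbb E_0Q$, $Q$ and $\operatorname{avg}W_tS_tW_t$ are tight.

### B.4 The boundary term vanishes

We show that $\langle u,W_{n+1}u\rangle/\omega\to_p0$ for every $u$. By (6), the square roots of these forms are uniformly bounded seminorms. It therefore suffices to treat the kernel and the range of $\Sigma_0$, whose sum is dense.

If $u\in\ker\Sigma_0$, the form is at most $\|u\|^2/\omega+\langle u,\hat Cu\rangle$. This tends to zero by Assumption 4.3 and (4).

If $u=\Sigma_0v$, then Cauchy–Schwarz and (5) give
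$$\langle u,W_tu\rangle^2\le\langle v,\Sigma_0v\rangle\,\langle u,W_tS_tW_tu\rangle .$$
So $\operatorname{avg}\langle u,W_tu\rangle=O_p(1)$ by (9). Also, (2) gives $W_{n+1}\preceq W_t+\eta(n+1-t)\hat C$. Averaging over the last $\lceil\delta n\rceil$ rounds yields
$$\langle u,W_{n+1}u\rangle/\omega\le O_p(1)/(\delta\omega)+c(\delta+1/n)\|u\|^2 .$$
Let $T\to\infty$ and then $\delta\to0$.

Now (3), (4) and Lemma A.1 give
$$\|Q-C\|_1\to_p0. \tag{10}$$

### B.5 Conclusion

The statistic
$$M=\sqrt n\,\bar W(\hat\Psi-\Psi)=n^{-1/2}\sum_th_tW_t(D_t-\Psi)$$
is a martingale sum with increments bounded by $c\omega K/\sqrt n\to0$. Uniformly in $t$,
$$\|h_tW_t(D_t-\Psi)-W_tz_t\|\le c\omega\sqrt K\,\|\hat\Psi_0-\Psi\|=O_p(\omega K/\sqrt m)=o_p(1).$$
By (10), the squared increments of $\langle u,M\rangle$ therefore sum to $\langle u,Cu\rangle+o_p(1)$. A covariance is dominated by a second moment, so $\mathbb E_0M^{\otimes2}\preceq\mathbb E_0Q$ is tight. Hence $M\Rightarrow\mathcal N(0,C)$.

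Finally, a Gaussian coupling and the Powers–Størmer inequality give
$$d\big(\mathcal N(0,A),\mathcal N(0,B)\big)\le\|A^{1/2}-B^{1/2}\|_2\le\|A-B\|_1^{1/2}. \tag{11}$$
Since $C\ne0$, the norm of $\mathcal N(0,C)$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. By (4) and (11), $\hat q$ converges in probability to its $(1-\gamma)$-quantile. Coverage follows. ∎

## C PROOF OF THEOREM 5.1

Here $h_t=1$, $K$ is constant, and $\Sigma_0\preceq C\preceq2\Sigma_0$.

### C.1 Upper bound on the weights

Expanding $C_T$ around the true nuisance gives
$$C_T\preceq2\Sigma_0+c\big(\|\hat\mu-\mu\|_{L_2(P_X)}^2+\|\hat\Psi_0-\Psi\|^2\big)I.$$
By (4), $\hat C\preceq2\Sigma_0+\lambda I$ for an $\mathcal F_0$-measurable $\lambda\ge0$ with $\omega\lambda\to_p0$.

Take $B=\Sigma_0/2$, $L=2$, $G=I-\eta LB$ and $\Xi_t=-\frac\eta2W_t(z_t^{\otimes2}-S_t)W_t$. Once $\vartheta\le1$, (2) and (5) give
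$$W_{t+1}\preceq W_t-\eta W_tBW_t+\eta L^2B+\eta\lambda I+\Xi_t .$$
Since $(W_t-LI)B(W_t-LI)\succeq0$ and $BW_tB\succeq0$,
$$W_t-\eta W_tBW_t\preceq GW_tG+\eta L^2B.$$
So Lemma A.2 applies to $W_t$, with $R=\lambda I$ and $n\sigma^2\le c\omega^6/n\to0$. Thus $\max_t\|W_t\|\le2+o_p(1)$.

### C.2 A second telescoping identity

Return to $L=\sqrt K$, and put $U_t'=U_t+\eta z_t^{\otimes2}$. By (2), $U_t'-U_{t+1}=\eta U_t'\hat CU_{t+1}$. By (8), we may assume $\max_t\|U_t\|\le2L$. Then $U_t'$ and $U_{t+1}$ are both within $c\eta$ of $U_t$, so
$$\|U_{t+1}-U_t-\eta(z_t^{\otimes2}-U_t\hat CU_t)\|_1\le c\eta^2 .$$
Next, $W_{n+1}\preceq L^{-1}I+\omega\hat C$ implies
$$U_1-U_{n+1}\preceq\omega K\hat C(I+\omega L\hat C)^{-1}.$$
The right side is positive and is dominated by both $LI$ and $\omega K\hat C$. Its trace is thus at most $JL+\omega K\operatorname{tr}(P_J^\perp\hat C)$ for every $J$, and so is $o_p(\omega)$. Summing the increments and using (4),
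$$\operatorname{avg}U_tCU_t\preceq\hat S+\mathcal E,\qquad\|\mathcal E\|_1\to_p0. \tag{12}$$

Let $\bar U=\operatorname{avg}U_t$. Operator convexity gives $\bar W^{-1}\preceq\bar U$ and $\bar UC\bar U\preceq\operatorname{avg}U_tCU_t$. Multiplying (12) by $C^{1/2}$ on both sides and taking square roots,
$$C^{1/2}\bar W^{-1}C^{1/2}\preceq C^{1/2}\bar UC^{1/2}\preceq(C^{1/2}\hat SC^{1/2})^{1/2}+o_p(1)I .$$
By (4) and (8), the square of the left side is $C^{1/2}\hat VC^{1/2}+o_p(1)$ in operator norm. This proves (i).

### C.3 The weights find the transport map

Suppose that the policy settles, and put $\Sigma=\Sigma(\pi_\infty)$. Then $\varepsilon\Sigma\preceq C\preceq2\Sigma$. Lemma 3.1 gives $\Omega$ with $\sqrt\varepsilon I\preceq\Omega\preceq\sqrt2I$ and $\Omega\Sigma\Omega=C$. We use $\Omega$ only in pathwise inequalities.

Consistency of $\hat\mu$ and $\hat\Psi_0$, together with settling, gives $\operatorname{avg}\|S_t-\Sigma\|_1\to_p0$. The martingale averages $\hat S-\operatorname{avg}S_t$ and $Q-\operatorname{avg}W_tS_tW_t$ have Hilbert–Schmidt norm $O_p(\omega^2/\sqrt n)$. All four operators are tight by (5) and (9). So Lemma A.1, (10) and part (i) give
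$$\|\hat S-\Sigma\|_1\to_p0,\qquad\|\operatorname{avg}W_t\Sigma W_t-C\|_1\to_p0. \tag{13}$$

Put $\tilde W_t=\Omega^{-1/2}W_t\Omega^{-1/2}$. Expanding the square and using $W_tU_t=I$,
$$\|(\tilde W_t-\tilde W_t^{-1})\Omega^{1/2}\Sigma^{1/2}\|_2^2=\operatorname{tr}(\Omega^{-1}W_t\Sigma W_t)+\operatorname{tr}(\Omega U_tCU_t)-2\operatorname{tr}(\Omega\Sigma).$$
By (12) and (13), the average of the right side is at most
$$\operatorname{tr}(\Omega^{-1}C)-\operatorname{tr}(\Omega\Sigma)+o_p(1)=o_p(1).$$
Since $|w-1|\le|w-1/w|$ for $w>0$, it follows that
$$\operatorname{avg}\|(W_t-\Omega)\Sigma^{1/2}\|_2^2\to_p0. \tag{14}$$
In particular, $\|(\bar W-\Omega)\Sigma^{1/2}\|_2\to_p0$, and so $\|\bar W\Sigma\bar W-C\|_1\to_p0$. With (4) and (8), this gives $\|\hat V-\Sigma\|_1\to_p0$.

### C.4 Equivalence with the unweighted estimator

By (14) and $C\preceq2\Sigma$, we have $\operatorname{avg}\|(W_t-\bar W)C^{1/2}\|_2^2\to_p0$. Choose $\delta_n\downarrow0$ such that
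$$\operatorname{avg}\mathbb E\min\{1,\|(W_t-\bar W)C^{1/2}\|_2^2\}\le\delta_n^2.$$
For some deterministic $s\le\lceil\delta_nn\rceil$, the $s$-th expectation is at most $\delta_n$. Thus $s=o(n)$ and $\|(W_s-\bar W)C^{1/2}\|_2\to_p0$.

Let $Z=n^{-1/2}\sum_t(D_t-\Psi)$. The sum $n^{-1/2}\sum_{t\ge s}(W_t-W_s)(D_t-\Psi)$ is a martingale sum. The trace of its predictable variation is at most
$$K\operatorname{avg}\|(W_t-W_s)C^{1/2}\|_2^2+O_p(\|C_T-C\|_1)=o_p(1).$$
The parts of $M$ and $Z$ with $t<s$ have predictable variation of trace $O_p(s/n)$. Lenglart's inequality therefore gives $M=W_sZ+o_p(1)$.

Let $P$ project onto finitely many eigenvectors of $C$ with nonzero eigenvalues. Then $\|(W_s-\bar W)P\|\to_p0$. Also, $\mathbb E_0\|P^\perp Z\|^2\le K\operatorname{tr}(P^\perp C_T)$, whose limit can be made arbitrarily small. Hence $(W_s-\bar W)Z\to_p0$, and
$$\sqrt n(\hat\Psi-\Psi)=\bar W^{-1}M=Z+o_p(1).$$
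If $\pi_\infty$ is fixed, then (13) and the argument of Appendix B.5 give $Z\Rightarrow\mathcal N(0,\Sigma)$. Since $n/T\to1$, the proof is complete. ∎

## D PROOFS FOR THE CONVERSE

We construct two Gaussian laws with comparable covariances, such that no bounded sequence of operators carries one to the other in the limit. We then realize them as the score limits under two policies.

### D.1 Rigid lists

Put $\rho=(4p(1-p))^{-1/2}>1$. A *list* is a finite, linearly independent family $x_1,\dots,x_N$ in $E$, with each index either marked ($s_j=\rho$) or unmarked ($s_j=1$). Let $g_j$ be independent standard normal variables. The list is *$M$-rigid* if no operator of norm at most $M$ on its span maps the law of $\sum_js_jg_jx_j$ to that of $\sum_jg_jx_j$.

By Hermite interpolation, fix a real polynomial $q(z)=\sum_iq_iz^i$ such that $(z^2-1)^2$ divides $q$ and $(z^2-\rho^{-2})^2$ divides $q-1$. Put $\Lambda(M)=\sum_i|q_i|M^i$.

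**Lemma D.1.** *Let $F$ be the span of a list. Let $e_1,\dots,e_r$ be independent modulo $F$, and let $Z\subset E/F$ be the span of their classes. Suppose that an operator $S$ on $Z$ has these properties:*

1. *$|\operatorname{tr}(SA)|\le\|A\|$ for every operator $A$ on $Z$;*
2. *$S$ is block upper triangular in the basis $(e_i)$, with diagonal blocks of size at most two;*
3. *the traces of some of these blocks sum to more than $\Lambda(M)$.*

*Mark exactly the indices of those blocks. Then appending $\theta e_1,\theta^2e_2,\dots,\theta^re_r$ gives an $M$-rigid list for all sufficiently small $\theta>0$.*

*Proof.* Otherwise there are operators $W_\theta$ violating rigidity along a sequence $\theta\to0$. Equality of covariances shows that, in the basis given by the extended list, $W_\theta$ has matrix $O^\theta\operatorname{diag}(s_j)^{-1}$ with $O^\theta$ orthogonal.

Put $(\tau_i)=(1,\dots,1,\theta,\dots,\theta^r)$. In the fixed basis $x_1,\dots,x_N,e_1,\dots,e_r$, the entries of $W_\theta$ are
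$$(\tau_i/\tau_j)\,O^\theta_{ij}/s_j .$$
These entries are bounded, since $\|W_\theta\|\le M$. Pass to a subsequence along which $W_\theta\to W$ and $O^\theta\to O$.

If $j>\max(i,N)$, then $\tau_i/\tau_j\to\infty$, so $O_{ij}=0$. Orthogonality, applied from the last column backward, then forces $O_{jj}=\pm1$ for all $j>N$. If $i>\max(j,N)$, then $\tau_i/\tau_j\to0$, so $W_{ij}=0$.

Thus $W$ preserves $F$ and induces an upper triangular operator $B$ on $Z$ with $\|B\|\le M$. Its diagonal entries are $\pm1/\rho$ at marked indices and $\pm1$ at the others. By the Cayley–Hamilton theorem, each marked diagonal block of $q(B)$ is the identity, and each unmarked one is zero. Hence $\operatorname{tr}(Sq(B))>\Lambda(M)$ by properties 2 and 3. But property 1 gives $\operatorname{tr}(Sq(B))\le\|q(B)\|\le\Lambda(M)$. ∎

### D.2 Constructing the operator $S$

*Case 1.* We use the theorem of Lindenstrauss and Tzafriri (1971) in the following form (see Albiac and Kalton, 2016). If the finite-dimensional subspaces of an infinite-dimensional Banach space are ranges of uniformly bounded projections, then the space is isomorphic to a Hilbert space.

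Start from the empty list, and let $F$ be the span of the current list. Since $E$ is isomorphic to $F\oplus E/F$, the quotient $E/F$ is not isomorphic to a Hilbert space. So it has a finite-dimensional subspace $Z_0$ onto which there is no projection of norm at most $\Lambda(M)$. The same is true within some finite-dimensional $Z\supset Z_0$. Otherwise a pointwise cluster point of the projections $Z\to Z_0$, which exists by Tychonoff's theorem, would be such a projection on $E/F$.

The projections of $Z$ onto $Z_0$ form an affine space $P_0+\mathcal L$, where $\mathcal L$ consists of the operators into $Z_0$ that vanish on $Z_0$. Its distance from zero exceeds $\Lambda(M)$. By Hahn–Banach, there is a functional $A\mapsto\operatorname{tr}(SA)$ of norm one that vanishes on $\mathcal L$ and has $\operatorname{tr}(SP_0)>\Lambda(M)$.

Vanishing on the rank-one members of $\mathcal L$ means that $SZ_0\subseteq Z_0$. Consequently $\operatorname{tr}(SP_0)=\operatorname{tr}(S|_{Z_0})$. Real Schur forms of $S$ on $Z_0$ and on $Z/Z_0$ give a basis with properties 2 and 3. Lift this basis to $E$ and rescale it to have norms at most one.

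*Case 2.* Let $\mathcal D_k$ be the span of the indicators of the half-open dyadic intervals of length $2^{-k}$, and let $\Pi_k$ be the averaging projection onto it. Start from the list consisting of $\mathbb 1_{[0,1)}$, unmarked. Suppose that the current span is $F=\mathcal D_{k_0}$. For $k_1>k_0$, consider on $\mathcal D_{k_1}$ the operator
$$S'=\sum_{j=0}^{k_1}(-1/2)^j\,\Pi_j .$$
In the basis of the finest indicators, each entry of $S'$ is $2^{-k_1}$ times a partial sum of $1-1+1-\cdots$. It therefore lies in $\{0,2^{-k_1}\}$, and
$$|\operatorname{tr}(S'A)|\le2^{-k_1}\sum_{i,j}|A_{ij}|\le\|A\| .$$
The last step holds in both $L_\infty$ and $L_1$, where $\|A\|$ is the largest absolute row sum and column sum, respectively.

Let $S$ be the operator induced by $S'/2$ on $Z=\mathcal D_{k_1}/F$. The quotient map has a right inverse of norm at most two, given by $I-\Pi_{k_0}$. Lifting operators on $Z$ through it proves property 1.

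For $k=k_0+1,\dots,k_1$ in order, take as basis vectors the indicators of the left halves of the $2^{k-1}$ dyadic intervals of length $2^{1-k}$. On $\mathcal D_k/\mathcal D_{k-1}$, the operator $S'$ is multiplication by $\sum_{j=k}^{k_1}(-1/2)^j$. So $S$ is upper triangular. For even $k$ the multiplier is at least $2^{-k-1}$, so the diagonal entries of $S$ at that level sum to at least $1/8$. Marking the even levels and taking $k_1$ large gives property 3. The new span is $\mathcal D_{k_1}$, so the construction can be repeated.

### D.3 One pair of Gaussian laws

Suppose that a list of length $N_k$, with span $F_k$, is $k$-rigid. Let $\Gamma_0^k$ and $\Gamma_1^k$ be the laws of $\sum_{j\le N_k} g_jx_j$ and of $\zeta=\sum_{j\le N_k} s_jg_jx_j$. We claim that
$$\delta_k=\inf\{d(W\Gamma_1^k,\Gamma_0^k):W\text{ an operator on }E,\ \|W\|\le k\}>0 .$$
Otherwise, along some sequence $W_i$, the distance from $W_i\zeta$ to $F_k$ tends to zero in probability. It is dominated by $k\|\zeta\|$, so it also tends to zero in mean. Jensen's inequality, conditionally on $g_j$, gives $\operatorname{dist}(W_ix_j,F_k)\to0$ for each $j$. A subsequence of the restrictions $W_i|_{F_k}$ thus converges to an operator on $F_k$ that contradicts rigidity.

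Apply Lemma D.1 successively with $M=k=1,2,\dots$. This produces an infinite sequence $x_j=\theta_je_j$ with $\|e_j\|\le1$, whose initial segment of length $N_k$ is $k$-rigid. Each extension can be made arbitrarily small, so we can arrange that
$$\sum_{j>N_k}\theta_j\le\frac{\delta_k}{2(k\rho+1)}\qquad\text{for every }k.$$
Let $\Gamma_0$ and $\Gamma_1$ be the laws of the two infinite series. Comparing each series with its partial sum gives
$$\inf_{\|W\|\le k}d(W\Gamma_1,\Gamma_0)\ge\delta_k/2>0\qquad\text{for every }k. \tag{15}$$
Multiplying all $\theta_j$ by one constant leaves these infima positive. We may therefore assume $\sum_j\theta_j^2=1$.

### D.4 Proof of Theorem 6.2

Let $\mathbb P(X=j)=\theta_j^2$. Given $X=j$ and under either action, let $Y$ be uniform on two points whose features differ by $e_j$. In Case 1 the points are $0$ and $e_j$. In Case 2 they are the endpoints of the interval whose indicator is $e_j$. The two actions have the same outcome law, so $\Psi=0$.

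Under a fixed policy $\pi$, the score is a multiple of $e_X$, with covariance
$$\sum_j\frac{\theta_j^2\,e_j^{\otimes2}}{4\pi(a\mid j)\pi(a'\mid j)} .$$
Under a floor, the coefficient of $e_j$ in a normalized sum of scores has standard deviation $O(\theta_j)$. Since $\sum_j\theta_j<\infty$, truncation reduces the central limit theorem in $E$ to the finite-dimensional one. So the experiment is regular.

Let $\pi^0\equiv1/2$. Let $\pi^1(a\mid j)$ equal $p$ for marked $j$ and $1/2$ otherwise. Then $\Gamma(\pi^i)=\Gamma_i$. Use $\pi^0$ in the first round. Afterwards use $\pi^0$ or $\pi^1$, according to which of its two possible values $Y_1$ takes. Each choice has probability $1/2$.

Suppose that (b) and (c) hold. Then there is $M\ge1$ such that, for every $\delta>0$ and all large $T$, each choice $i\in\{0,1\}$ admits a realization $W^{(i)}$ of $\bar W$ with
$$\|W^{(i)}\|\le M,\qquad\|(W^{(i)})^{-1}\|\le M,\qquad d\big((W^{(i)})^{-1}\nu,\Gamma_i\big)\le\delta .$$
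The operator $W=(W^{(0)})^{-1}W^{(1)}$ then satisfies $\|W\|\le M^2$ and $d(W\Gamma_1,\Gamma_0)\le(M^2+1)\delta$. Since $\delta$ is arbitrary, this contradicts (15). The argument is unchanged if $\nu$ depends on $T$. ∎

### D.5 Proof of Corollary 6.3

Necessity is Case 1 of Theorem 6.2.

For sufficiency, Definition 6.1 is invariant under isomorphism, so let $E$ be a Hilbert space. If $C=0$, the centered scores vanish and $W_t=I$ works. Otherwise, note that Appendices B and C use only that $\phi$ is bounded and Hilbert-valued. Apply Theorems 4.4 and 5.1 with $\hat\mu=\mu$ and the tuning given after (1), and assign weight zero to the pilot rounds. Theorem 4.4 gives (a). Together with Theorem 5.1(i), it gives (b). Theorem 5.1(ii), (4) and (11) give (c). ∎
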